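# DECIDING WHEN THE TRIANGLE INEQUALITIES SOLVE THE CLIQUE PARTITIONING PROBLEM

Claude

*Autonomous unpublished manuscript*

Prescribe for each edge of a complete graph whether its weight is nonnegative, nonpositive or zero. Call this sign pattern *exact* if the linear program given by the trivial and triangle inequalities has an integral optimum for all conforming weights. We show that exactness can be decided in polynomial time. If the pattern may also forbid pairs of nodes to share a class, as in the clique partitioning problem on incomplete graphs, the question is co-NP-complete. The algorithm rests on a structure theorem for patterns without forbidden pairs: such a pattern is exact if and only if it has no odd wheel, 2-chorded odd cycle of length at least five, or split $K_5$ as a strong minor.

*Key words:* Polyhedral combinatorics, clique partitioning, signed graphs, ideal clutters, recognition algorithms.

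## 1. Introduction and notation

Our subject is the complexity of telling, from the signs of the weights alone, whether the triangle inequalities suffice to solve a clique partitioning problem. Section 2 states the results and reviews earlier work. Section 3 translates the question into one about a covering polytope. The structure theorem is proved in Sections 4 to 7, the algorithm is given in Section 8, and the hardness result in Section 9. Section 10 lists limitations and open questions.

A *signed graph* $\Sigma=(V,E^+,E^-)$ has positive edges $E^+$ and negative edges $E^-$. Parallel edges are allowed, but loops are not. We put $E=E^+\cup E^-$ and $G=(V,E^+)$. Unless another graph is named, the words *adjacent, path, distance, degree, connected* and *component* refer to $G$. We write $X\sim Y$ if a negative edge joins the nodes or node sets $X$ and $Y$. The incidence vector of $F$ is $\chi^F$, and $y(F)=\sum_{e\in F}y_e$.

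A *model* of a signed graph $\Sigma_0$ in $\Sigma$ assigns disjoint connected node sets to the nodes of $\Sigma_0$, so that each edge of $\Sigma_0$ is represented by an edge of the same sign between the corresponding sets. If there is a model, $\Sigma$ *contains* $\Sigma_0$. Equivalently, $\Sigma_0$ is a *strong minor* of $\Sigma$: it arises by deleting edges and nodes, contracting positive edges, and discarding loops.

Three kinds of signed graphs will be called *obstructions*.

- The *odd wheel* $W_k$, $k\ge3$ odd, consists of a cycle of $k$ negative edges and a *center* joined to all nodes of the cycle by positive edges. In a model, the sets other than the center are called *leaves*. We write $(C;L_1,L_2,L_3)$ for a model of $W_3$ with center $C$.
- The *2-chorded odd cycle* $Z_k$, $k\ge5$ odd, consists of a cycle of $k$ positive edges and its $k$ 2-chords, which are negative.
- The *split* $K_5$ has six nodes and the negative edges $aa',bb',cc'$. Its positive edges are $ab,ab',a'c,a'c'$ and the four edges between $\{b,b'\}$ and $\{c,c'\}$.

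## 2. Exact sign patterns

Let $\mathcal P_n$ be the clique partitioning polytope of $K_n=(V_n,E_n)$. Let $\mathcal T_n$ be its relaxation by $0\le x\le1$ and the triangle inequalities $x_{uv}+x_{vw}-x_{uw}\le1$. We state the clique partitioning problem as the maximization of $w^{\rm T}x$ over $\mathcal P_n$, so positive weights attract.

Grötschel and Wakabayashi [8] found several classes of facets of $\mathcal P_n$ that cut into $\mathcal T_n$. Their experiments [7] nevertheless showed $\mathcal T_n$ to be a good relaxation. It is natural to ask whether one can know in advance that no further inequality will be needed.

A *sign pattern* is a pair of disjoint sets $E^+,E^-\subseteq E_n$, regarded as a signed graph. A vector $w$ *conforms* to it if $w\ge0$ on $E^+$, $w\le0$ on $E^-$, and $w=0$ elsewhere. The pattern is *exact* if every conforming $w$ attains its maximum over $\mathcal T_n$ at an integral point.

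**Theorem 2.1.** *There is a polynomial-time algorithm that decides whether a sign pattern is exact. If it is not, the algorithm finds conforming integer weights whose maximum over $\mathcal T_n$ exceeds their maximum over $\mathcal P_n$.*

On an incomplete graph, the missing edges form a set $F$ of *forbidden pairs*. Exactness is then defined with $\{x\in\mathcal T_n\mid x_e=0 \text{ for } e\in F\}$ in place of $\mathcal T_n$.

**Theorem 2.2.** *Deciding whether a sign pattern with forbidden pairs is exact is co-NP-complete, even if $E^-=\emptyset$ and $(V_n,E^+)$ has no $K_4$ minor.*

The algorithm needs the following description.

**Theorem 2.3.** *A sign pattern without forbidden pairs is exact if and only if it contains no obstruction.*

Exact patterns were introduced by Lange [12] under the name *flow-partitionable*, using the strong minors of Cornaz [3]. Lange found all three kinds of obstructions and proved Theorem 2.3 when $G$ is a tree or a cycle. He left the general characterization open and related it to unsolved questions on minimally nonideal clutters. Exactness was also known for signed graphs without a $K_4$ minor, by Chopra [1], and for those with at most two negative edges, by Hu [10].

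The first two kinds of obstructions support the wheel inequalities of [2] and the 2-chorded odd cycle inequalities of [8]. The counterpart of Theorem 2.3 for partitions into two classes is Guenin's theorem [9]. Recognizing idealness of general clutters is co-NP-complete [5].

## 3. The conflict cycle polytope

A *conflict cycle* is a cycle of $\Sigma$ with exactly one negative edge. Set

$$Q(\Sigma):=\{y\in[0,1]^E\mid y(C)\ge1\text{ for all conflict cycles }C\}.$$

Both lemmas of this section are essentially known; see [12].

**Lemma 3.1.** *A sign pattern $\Sigma$ is exact if and only if $Q(\Sigma)$ is integral. The same holds with forbidden pairs if these are added as negative edges whose coordinates are fixed to $0$.*

**Proof.** For $x\in\mathcal T_n$, put $y=1-x$ on $E^+$ and $y=x$ on $E^-$. The triangle inequalities give $y\in Q(\Sigma)$, and $w^{\rm T}x=w(E^+)-\sum_e|w_e|y_e$.

Conversely, take $y\in Q(\Sigma)$ as edge lengths on $G$ and put $x_{uv}=1-\min\{1,\operatorname{dist}_y(u,v)\}$. Then $x\in\mathcal T_n$, $1-x\le y$ on $E^+$, and $x\le y$ on $E^-$.

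Both maps preserve integrality. So exactness means that every nonnegative objective has an integral minimizer over $Q(\Sigma)$. Since free coordinates can be raised to $1$ without leaving the polytope, this is equivalent to its integrality. □

We now call any signed graph *exact* if $Q(\Sigma)$ is integral.

**Lemma 3.2.** *A signed graph containing an obstruction is not exact, and weights proving this can be read off a model.*

**Proof.** For $W_k$ and $Z_k$, call the $k$ positive edges *light* and put $(p,r)=(k,2)$. For the split $K_5$, call all edges but $aa'$ light and put $(p,r)=(10,3)$. Every conflict cycle of the obstruction has at least $r$ light edges. Exactly $p$ of these cycles have $r$ light edges, and each light edge lies in $r$ of them.

In the model, give absolute weight $1$ to the light edges. Give absolute weight $|V|$ to the other representing edges and to spanning trees of the node sets, and call these edges *heavy*. All remaining weights are zero.

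The vector equal to $1/r$ on light edges, $0$ on heavy edges and $1$ elsewhere is feasible and costs $p/r$. Every integral point costs at least $\lceil p/r\rceil>p/r$. □

## 4. Minimal signed graphs that are not exact

Throughout Sections 4 to 7, $\Sigma$ is not exact, but all its proper strong minors are. To prove Theorem 2.3 it suffices to find an obstruction in $\Sigma$.

The face $y_e=1$ of $Q(\Sigma)$ corresponds to deleting $e$. For positive $e$, the face $y_e=0$ corresponds to contracting $e$. Hence every fractional vertex is less than $1$ on $E$ and positive on $E^+$.

Choose a fractional vertex $\bar y$ whose support $S$ has minimum size $m$. The edges in $S$ are called *elements*. A negative edge is *soft* if it is an element and *hard* otherwise. By the choice of $\bar y$, the minimal sets among the $C\cap S$, with $C$ a conflict cycle, form a minimally nonideal clutter. This reduction is due to Lange [12].

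**Theorem 4.1** (Lehman [13]; see [4, 16]). *Let $\mathcal C$ be a minimally nonideal clutter on $m$ elements that is not of the form $\{\{0,1\},\dots,\{0,p\},\{1,\dots,p\}\}$, $p\ge3$. Let $r$ be the minimum size of a member. Then $r\ge2$, the only fractional vertex is $\frac1r\mathbf 1$, and exactly $m$ members have size $r$. Their incidence matrix $A$ has $r$ ones in every column. There are $m$ sets $B_1,\dots,B_m$, each meeting every member, whose incidence matrix $B$ has constant row and column sums and satisfies*

$$AB^{\rm T}=B^{\rm T}A=J+dI$$

*for an integer $d\ge1$. Here $J$ is the all-ones matrix.*

The exceptional clutter cannot occur here. Its member $\{1,\dots,p\}$ would consist of a path $L$ with at least two edges and possibly one soft edge. The element $0$ would be positive, since it cannot be parallel to two edges of $L$. With each edge of $L$ it would form a path with nonadjacent ends, since no member is a singleton. Thus each edge of $L$ contains exactly one end of $0$. If both ends lay on $L$, they would be two steps apart on it, and the resulting triangle would contradict that nonadjacency. So only one end lies on $L$, and $L$ has two edges. The third element is then soft and parallel to $0$, which puts both ends of $0$ on $L$ after all.

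Call a conflict cycle *tight* if it has exactly $r$ elements. Every hard edge lies in a tight cycle, and no two hard edges are parallel, since otherwise $\bar y$ would remain a vertex after a deletion. So the tight cycles $C_1,\dots,C_m$ correspond to the rows of $A$. We call $B_i$ the *mate* of $C_i$.

A *route* of a negative edge is a shortest path between its ends. Routes of hard edges have length $r$, and routes of soft edges have length $r-1$. The tight cycles are exactly the routes closed by their negative edges.

The matrix equation has the following consequences.

**(4.1)** Among the mates of the $r$ tight cycles through an element $e$, exactly $d+1$ contain $e$, and every other element lies in exactly one. In particular, $d\le r-1$.

**(4.2)** The $d+1$ tight cycles $C_i$ with $e\in C_i\cap B_i$ pairwise share no element but $e$.

**(4.3)** For $z\in\mathbb R^S$ we have $dz=\sum_i(Az)_i\chi^{B_i}-z(S)\mathbf 1$.

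Moreover, $A$ and $B$ are nonsingular. Since $A^{-1}=(B^{\rm T}-J/r)/d$ has no zero entry, $A$ is *indecomposable*: no permutation of its rows and columns makes it block diagonal.

For a hard edge $h$, let $I(h)$ be the set of nodes on its routes.

**Lemma 4.2.**

(a) *No cycle of $G$ has exactly one edge in a given mate.*

(b) *$G$ is connected, simple and triangle-free.*

(c) *Routes of different negative edges are disjoint or meet in a subpath. All routes of one negative edge through a common inner node agree on one side of that node.*

(d) *If $g\ne h$ are hard, then $I(h)$ does not contain both ends of $g$.*

**Proof.** (a) A positive edge $f\in B_i$ lies in some $C_j$ with $j\ne i$, and $C_j\cap B_i=\{f\}$. A detour around $f$ avoiding $B_i$ would yield a conflict cycle avoiding $B_i$.

(b) Connectivity follows from indecomposability. By (a), parallel positive edges would give equal columns of $B$.

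Suppose $T$ is a triangle and $e\in T$. By (4.1) and (a), some $i$ satisfies $e\in C_i$ and $|B_i\cap T|=2$. Take an element $e'\in C_i\setminus T$. The mates of the tight cycles through $e'$ partition $T$, so one of them meets $T$ exactly once. This contradicts (a).

(c) If either statement failed, exchanging subpaths would give a linear dependence among the rows of $A$.

(d) Suppose $h=st$ and $g=s't'$ with $s',t'\in I(h)$. Take a route of $h$ through $s'$ and one through $t'$. They can be reassembled into two $s'$–$t'$ walks of total length $2r$. These must be routes of $g$, and again rows of $A$ are dependent. □

The next lemma uses the freedom to raise the coordinate of a hard edge. Its dimension count follows Seymour's proof [16] of Theorem 4.1.

**Lemma 4.3.** *The number $k$ of routes of a hard edge $h$ satisfies $k\equiv-d\pmod r$. If $r\ge3$, then $h$ has two internally disjoint routes.*

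**Proof.** Let $K=\{i\mid h\in C_i\}$. Some tight cycle avoids $h$. Otherwise the positive edges at one end of $h$ would give an integral solution of $Az=\mathbf 1$.

Consider the face of $Q(\Sigma)$ on which all tight cycles have value $1$ and all hard edges other than $h$ have value $0$. It is a segment with one end $\bar y$. We show that its other end $y^*$ is integral.

Suppose not. If $y^*$ vanishes on a soft edge $f$, then its support has minimum size, so $y^*$ is constant on its support. But a tight cycle through $h$ has $r+1$ edges in that support, whereas one through $f$ has $r-1$. Hence $y^*>0$ on $S$.

The segment therefore ends at a further conflict cycle $C$, with $y^*(C)=1$ and $|C\cap S|\ge r+1$. The equations of $C,C_1,\dots,C_m$ are independent on $S\cup\{h\}$. There is an element $e\notin C$, because a tight cycle avoiding $h$ shows that $y^*(S)>1$.

Raise $y^*_e$ to $1$. The new point lies in the face defined by $y_e=1$, the zeros on the hard edges other than $h$, and the equations of $C$ and of the $m-r$ tight cycles avoiding $e$. This face is integral and has dimension at most $r-1$. Yet for each $f\in C\cap S$ it has a vertex equal to $1$ on $f$ and to $0$ on the rest of $C$. These vertices are affinely independent, a contradiction.

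Thus $y^*$ restricts to a nonzero $0/1$ vector $z$ on $S$ with $Az=\mathbf 1-\chi^K$. By (4.3), for some integer $\mu$,

$$\sum_{i\in K}\chi^{B_i}=\mu\mathbf 1-dz.\tag{4.4}$$

Summing over a route of $h$ gives $k+d=\mu r$.

Now let $r\ge3$, and suppose there are no two internally disjoint routes. Apply Menger's theorem to the union of the routes, directed from one end of $h$. All routes then share an inner node. By Lemma 4.2(c), they share an edge $f$ at one end.

Hence $k\le r$ and $\mu=1$. Now (4.4) forces $d=1$, so $k=r-1\ge2$. By (4.1), $f\in B_i$ for some $i\in K$. After $f$ is removed, the route in $C_i$ meets $B_i$ once, while any other route of $h$ avoids $B_i$. This contradicts Lemma 4.2(a). □

## 5. Odd wheels and 2-chorded odd cycles

Here and in Section 7 we delete a path so as to leave as large a component as possible. This device comes from Tutte's work on nonseparating cycles [17].

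**Theorem 5.1.** *If $r=2$, then $\Sigma$ contains an odd wheel or a 2-chorded odd cycle.*

**Proof.** We have $d=1$. There are no soft edges, since $G$ is simple. So the routes are paths $(s,v,t)$ with *middle* $v$, and each positive edge lies in two of them. As $A$ is indecomposable and nonsingular, $m$ is odd and the positive edges have a cyclic order whose consecutive pairs are the routes.

If $G$ is a star, $\Sigma$ is an odd wheel. If $G$ is a cycle, $\Sigma$ is a 2-chorded odd cycle. Assume that $G$ is neither.

*Case 1. $G$ has a cut node $v$.* Let $K$ be a component of $G-v$ with at least two nodes. Take a maximal interval of the cyclic order whose edges miss $K$. It is flanked by distinct edges $vu,vu'$ with $u,u'\in K$. Following this interval and removing repetitions, we obtain

$$u\sim K_1\sim\dots\sim K_j\sim u',$$

where $j\ge1$ and the $K_i$ are distinct further components of $G-v$. If $j$ is even, then $K,K_1,\dots,K_j$ are the leaves of an odd wheel with center $v$.

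If $j$ is odd, take an edge $g$ on a shortest $u$–$u'$ path in $K$. Since $G$ is triangle-free, one of the routes through $g$ avoids $v$. This route and the path form a tree. Extend it to a spanning tree of $K$ and delete $g$. The two resulting sets separate $u$ from $u'$ and are joined by a negative edge. Together with $K_1,\dots,K_j$, they are the leaves of an odd wheel.

*Case 2. $G$ is 2-connected.* Call a route *branching* if its middle has degree at least three. If both routes through an edge have the same middle, they are branching. Hence every edge at a node of degree at least three lies in a branching route.

Choose a branching route $P=(s,v,t)$ and a component $O$ of $G-P$ with $|O|$ maximum. Put $R=V\setminus O$, and let $N\subseteq\{s,v,t\}$ be the set of neighbors of $O$. Then $|N|\ge2$. By maximality, every branching route inside $R$ contains $N$.

We have $v\in N$. Otherwise a third edge at $v$ would lie in a branching route inside $R$, which cannot also contain $s$ and $t$. Since $G$ is triangle-free, it follows that no branching route has its middle in $R\setminus N$.

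Suppose $N=\{s,v,t\}$. Counting incidences with the edges at $s$ shows that an even number of routes end at $s$. By Lemma 4.3, an odd number join $s$ to $t$. So there is a route $(s,p,s')$ with $s'\ne t$.

If $s'\in O$, put $L_s=\{s\}$. Otherwise this route lies in $R$ and is not branching, so $p\notin P$ has degree two. The other route through $sp$ then has middle $s$, is branching, and misses $t$. Hence it ends in $O$, and we put $L_s=\{s,p\}$. In both cases $L_s\sim O$. Define $L_t$ in the same way. The two sets are disjoint, and $(\{v\};L_s,L_t,O)$ is a wheel.

Finally suppose, by symmetry, that $N=\{s,v\}$. If a node of $R\setminus N$ had degree at least three, each of its neighbors would be the middle of a branching route and so lie in $N$. This is impossible. Thus the components of $G[R\setminus N]$ are interiors of $s$–$v$ paths, each with at least two nodes, all of degree two. Call them *ears*.

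The cyclic order runs along each ear. At either end it continues with a branching route, which ends in $O$ or uses $sv$. Let $T$ be the ear containing $t$, and let $p$ be its node adjacent to $s$. The path $(p,s,v)$ is not a route, since it would close the cyclic order too early. So $p\sim O$.

Consider the route through $sv$ other than $P$.

- If it is $(s,v,z)$ with $z\in O$, take the wheel $(\{v\};\{s\},T,O)$.
- If it is $(z,s,v)$ with $z\in O$, take $(\{s\};\{p\},(T-p)\cup\{v\},O)$.
- Otherwise it enters another ear $T'$. At the opposite end of $T'$ we get $T'\sim O$. Take $(\{s\};\{p\},(T-p)\cup\{v\}\cup T',O)$. □

## 6. The split $K_5$

As in Schrijver's proof [15] of Guenin's theorem, we use three tight cycles that share a single element.

**Theorem 6.1.** *If $r\ge3$ and some node $v$ meets no hard edge, then $\Sigma$ contains an odd wheel or the split $K_5$.*

**Proof.** Assume that there is no odd wheel. Let $\delta(v)\subseteq S$ be the set of edges at $v$. The vector $A\chi^{\delta(v)}$ is even, and $\chi^{\delta(v)}$ is not constant. By (4.3), $d$ is even.

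Define a graph $\Lambda$ with node set $\delta(v)$. Each tight cycle through $v$ gives an edge of $\Lambda$ joining the cycle's two edges at $v$. We label it with the cycle's negative edge. By (4.2), every node of $\Lambda$ has at least three distinct neighbors.

*Claim 1. For every $e\in\delta(v)$, no component of $\Lambda-e$ is bipartite.*

Otherwise let $z$ be $+1$ and $-1$ on the two color classes of such a component, and $0$ elsewhere. Then $Az$ vanishes on the tight cycles avoiding $e$. By (4.1) and (4.3), $z$ is constant on each set $B_i-e$ with $e\in C_i$. So one of these mates lies in $\delta(v)$. But $|B_i\cap C_i|=d+1\ge3$, while $C_i$ has only two edges at $v$. This proves Claim 1.

An *arm* of a route through $v$ is a nontrivial subpath from $v$ to an end of the route. We speak of its first edge, but omit $v$ from its node set. Lemma 4.2(c) gives two facts.

- Arms with different first edges can meet only if they have the same label and the same end.
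- The edges of $\Lambda$ with label $f$ form a star. If two of them are not parallel, then the arms starting at their two tips end at the same end of $f$. The center of the star is either $f$ itself or the first edge of a common arm leading to the other end of $f$.

*Claim 2. Every odd cycle of $\Lambda$ is a triangle with exactly two equal labels.*

On a cycle, each label occurs either once (a *single*) or on two consecutive edges (a *double*). An odd cycle has an odd number of singles. Every node $e$ of the cycle that is not the center of a double is a positive edge. Let $T_e$ be the union of the two arms starting with $e$ that the cycle supplies. Two such sets meet exactly when they belong to the tips of a double.

If there are at least three singles, merge the sets that meet. This gives the leaves of an odd wheel with center $v$.

So there is one single. Suppose there are $l\ge2$ doubles, with successive tips $e_0,\dots,e_l$. As leaves take $T_{e_0}$, $T_{e_l}$, and the union of $\{v\}$ with the common arms, if any, of the first and last double. These three sets are disjoint and pairwise joined by negative edges. As center take the arms starting with $e_1,\dots,e_{l-1}$, each stopped just before it meets $T_{e_0}\cup T_{e_l}$. The stopped arms are nonempty because $G$ is simple. Their union is connected and adjacent to all three leaves. This wheel proves Claim 2.

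Let $K$ be an end block of $\Lambda$. Let $e$ be its cut node, or any node if it has none. By the two claims, $K$ contains a triangle $T$. A component of $K-T$ with two or more nodes would give a path of length at least three between two nodes of $T$, and hence a longer odd cycle. So all neighbors in $K$ of a node outside $T$ lie in $T$. Since every node of $K-e$ has at least three neighbors, $K$ contains a $K_4$.

Each triangle of this $K_4$ has exactly two equal labels. Its six edges therefore form stars of sizes three, two and one, with labels $f,g,g'$, say. Name the tips of the $f$-star $e_0,e_1,e_2$, where $e_0$ is the center of the $g$-star.

Cut each of the three $f$-arms at the tips just before its first node on another of them. Do the same for the $g$-arms at $e_1$ and $e_2$. Define six sets:

- $b$ consists of $v$ and the common $f$-arm, if any;
- $b'$ is the union of the pieces cut off the $f$-arms;
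- $a'$ is the union of the pieces cut off the $g$-arms;
- $a,c,c'$ consist of what remains of the arms starting with $e_0,e_1,e_2$, respectively.

A cut-off piece meets no arm of another label. Indeed, such an arm would contain the first node of the piece, and would thus meet arms with two different first edges. So the six sets are disjoint and connected. They form a model of the split $K_5$, with $g,f,g'$ representing $aa',bb',cc'$. □

## 7. Hard edges at every node

**Theorem 7.1.** *If $r\ge3$ and every node meets a hard edge, then $\Sigma$ contains an odd wheel.*

**Proof.** Assume that there is no odd wheel. The ends of a hard edge are called *partners*.

First, $G$ is 2-connected. Otherwise, by indecomposability, some negative edge $f$ joins different components of $G-v$ for a cut node $v$. By Lemma 4.3, $f$ is soft. By Lemma 4.2(c), its $r$ routes share an edge, whose column in $A$ equals that of $f$. This is impossible.

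A *frame* is a path $\Pi=(u,v_0,\dots,v_r)$ such that $P=(v_0,\dots,v_r)$ is a route of a hard edge $h$, and no other hard edge has both ends on $\Pi$. By Lemma 4.2(d), extending a route of $h$ at either end by a node of $I(h)$ gives a frame. So frames exist.

Choose a frame $\Pi$ and a component $O$ of $G-\Pi$ with $|O|$ maximum. Put $R=V\setminus O$, and let $N\subseteq\Pi$ be the set of neighbors of $O$. Then $|N|\ge2$, and

$$\text{every frame inside }R\text{ contains }N.\tag{7.1}$$

Write $s=v_0$, $q=v_{r-1}$, $t=v_r$ and $U=\{v_1,\dots,v_{r-2}\}$. Let $w\ne q$ be the neighbor of $t$ on another route of $h$. The frame $(w,t,\dots,s)$ omits $u$, so

$$u\in N\ \text{ implies }\ t\in N.\tag{7.2}$$

A node is *good* if it has a partner in $O$.

*Claim 1. If a hard edge $g\ne h$ has both ends in $R$, then $t$ is one of them and $s\notin N$.*

Let $Q,Q'$ be internally disjoint routes of $g$. Suppose both avoid $O$. Extending each at either end by a node of the other gives four frames with only the ends of $g$ in common. By (7.1), both ends of $g$ then lie on $\Pi$, which is impossible.

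So one of the routes meets $O$. By Lemma 4.2(c), such a route passes through $O$ exactly once, between $u$ and some $v_j$. Thus $u,v_j,t\in N$.

*Case 1. $u$ is not an end of $g$.* Say $Q'$ meets $O$. Then $Q$ does not. Let $a$ be the end of $Q'$ from which $u$ is reached before $v_j$. Extend $Q$ by the neighbor of $a$ on $Q'$, and apply (7.1). It follows that this neighbor is $u$, that $g=av_j$, and that $N\subseteq Q\cup\{u\}$.

In particular $t\in Q$, so $\operatorname{dist}(a,t)=j$. Since $a\notin I(h)$ and $\operatorname{dist}(s,a)\le2$, we get $j\ge r-1$. Thus every edge in Case 1 joins $q$ or $t$ to a node outside $\Pi$.

If $j=r-1$, extend $Q$ by $v_{r-2}$. By Lemma 4.2(d) and the preceding sentence, this is a frame. It omits $u$, contrary to (7.1). So $j=r$. As $\operatorname{dist}(s,t)=r$, we have $s\notin Q$, and hence $s\notin N$.

This case also shows that $v_1,\dots,v_{r-1}$ are good.

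*Case 2. $g=uu'$.* We show that this cannot happen. Note that $u'\notin\Pi$.

Suppose both routes meet $O$. They meet $P$ in disjoint subpaths. Let $Q\cap P=(v_i,\dots,v_l)$ be the one nearer to $s$, so $1\le i\le l<r$. If $i\ge2$, this subpath is the center of a wheel. Its leaves are $O\cup\{u\}$, $\{v_0,\dots,v_{i-1}\}$, and $\{v_{l+1},\dots,v_r\}$ together with the part of $Q'$ from $P$ to $u'$. So $i=1$, and we may replace the second node of $Q$ by $s$.

Hence we may assume that $Q$ avoids $O$ and that $Q'$ passes through $O$ from $u$ to $v_j$. Extend $Q$ by the neighbor of $u'$ on $Q'$. By (7.1), this neighbor is $v_j$, and either $t\in Q$ or $t=v_j$.

If $t\in Q$, then $t$ is its last inner node, since $\operatorname{dist}(u,t)\ge r-1$. So $u\in I(h)$. Also $u'$ is adjacent to $v_j$ and $t$, whence $j=r-2$ and $u'\in I(h)$. This contradicts Lemma 4.2(d).

If $t=v_j$, then $s\notin I(g)$. By Case 1, extending $Q$ by $s$ gives a frame. It omits $t$, contrary to (7.1).

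This proves Claim 1, and shows that $u$ is good.

*Claim 2. $N\subseteq\{u,s,q,t\}$, and $q$ is the only neighbor of $t$ in $R$. In particular, $w\in O$.*

A node of $U\cap N$ would be the center of a wheel whose leaves are $O$ and the two remaining parts of $\Pi$.

Suppose $t$ has a neighbor $p\ne q$ in $R$. By Claim 1, $p$ is good and $(p,t,\dots,s)$ is a frame, so $u\notin N$. Also $q\notin N$, since otherwise $(\{q\};\{t,p\},U\cup\{s\},O)$ is a wheel. Thus $N=\{s,t\}$. Two internally disjoint routes from $v_1$ to a partner then contain $s$ and $t$, contrary to Lemma 4.2(d). This proves Claim 2.

*Claim 3. Some node of $U$ has a partner in a component $O_1$ of $G-P-w$ that is adjacent to $s$, $q$ and $w$.*

We first find $v\in U$ with two internally disjoint routes to a partner $v'\in O$, one of which contains $q$. Try $v=v_1$. If this fails, Claim 2 shows that the two routes begin

$$(v_1,p,u,\dots)\quad\text{and}\quad(v_1,s,a,\dots),$$

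where $p\in R$, and that they enter $O$ from $u$ and $s$.

So $u,s\in N$. By Claim 1, $h$ is the only hard edge inside $R$. By (7.1), the only neighbors of $s$ in $R$ are $u$ and $v_1$.

Let $Y$ be the component of $G[R]-\{s,v_1\}$ containing $u$. If $Y$ met $P$, a shortest path in $Y$ from $u$ to $P$, without its last node, would be the center of a wheel with leaves $\{s,v_1\}$, $\{v_2,\dots,v_r\}$ and $O$. Hence $v_1$ separates $Y\cup\{s\}$ from $v_2$ in $G[R]$. If $r\ge4$, we can therefore take $v=v_2$.

If $r=3$, we obtain a wheel as follows. Let $v_1'$ be the common end of the two displayed routes. The node $p$ has a partner $p'\in O$. Two internally disjoint routes to $p'$ have the form $(p,u,b,p')$ and $(p,v_1,c,p')$, with $b\in O\cup\{s\}$ and $c\in\{s,q\}$. By Lemma 4.2(b) and (d), the sets $\{a,v_1'\}$ and $\{b,p'\}$ are disjoint. Partition $O$ into connected sets $O'\supseteq\{a,v_1'\}$ and $O''\supseteq\{b,p'\}\cap O$.

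- If $b\in O$ and $c=q$, take $(\{u\};\{v_1,p\},O'\cup\{s\},O''\cup\{q,t\})$.
- If $b\in O$ and $c=s$, use the same center and first leaf. Add $t$ to whichever of $O',O''$ contains $w$, and add $s$ to the other.
- If $b=s$, then $c=q$. If $u\sim O''$, take $(\{s\};\{v_1,p\},O'\cup\{u\},O'')$. If $u\sim O'$, take $(\{s\};\{u,p\},O',O''\cup\{q,v_1\})$.

So $v$ exists. Let $g=vv'$, and let its two routes be $Q\ni q$ and $Q'$. The route $Q'$ contains $v_1$ and enters $O$ from $s$ or $u$. As $(v_1,s,u)$ is a shortest path, $s\in I(g)$ in both cases. Hence $t\notin I(g)$. As $(q,t,w)$ is a shortest path, $Q$ avoids $w$.

The route $Q'$ also avoids $w$. Otherwise some route of $g$ would visit $v,s,w$ in this order. Since $\operatorname{dist}(s,w)=r-1$, this would give $v'=w\in I(h)$.

The component $O_1$ containing $v'$ is therefore adjacent to $q$ and $s$. It is adjacent to $w$ because $O$ is connected. This proves Claim 3.

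Let $D$ be the component of $G-P-w$ containing a partner $w'$ of $w$. In each of the following situations, $\{q\}$ is the center of a wheel.

| Situation | Leaves |
|---|---|
| $D=O_1$ | $\{t,w\}$, $U\cup\{s\}$, $O_1$ |
| $D\ne O_1$ is adjacent to $t$ | $D\cup\{t\}$, $U\cup\{s\}$, $O_1\cup\{w\}$ |
| $D\ne O_1$ is adjacent to $U$ | $\{t,w\}$, $U\cup D$, $O_1\cup\{s\}$ |

So $D\ne O_1$, and its neighbors lie in $\{s,q,w\}$. If $q\in I(ww')$, then $t\in I(ww')$, and so $s\notin I(ww')$. By Lemma 4.3, some route of $ww'$ thus avoids both $s$ and $q$. This route $Q_0$ lies in $D\cup\{w\}$.

Suppose $D$ is adjacent to both $s$ and $q$. Let $D'$ be the component of $G-P-w$ containing a partner of $q$ in $O$. It is adjacent to $w$. If $D'=D$, then $(\{s\};O_1\cup\{w\},D,U\cup\{q\})$ is a wheel. Otherwise $(D;\{q,t\},U\cup\{s\},O_1\cup D'\cup\{w\})$ is one.

Hence $D$ has exactly two neighbors, $w$ and some $c\in\{s,q\}$. Put

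$$(V_1,V_2)=\begin{cases}(\{t\},\;O_1\cup U\cup\{s\})&\text{if }c=q,\\ (U\cup\{q,t\},\;O_1)&\text{if }c=s.\end{cases}$$

Enlarge these sets, keeping them disjoint and connected, until their union is a union of components of $G-\{w,c\}$. Call $V_1,V_2$ and the remaining components *cells*. Every cell is adjacent to both $w$ and $c$, and $V_1\sim V_2$.

Suppose there is a chain of cells $D=D_1\sim\dots\sim D_l\sim V_i$, and take a shortest one. Add $w$ to $V_i$ if $l$ is even, and to $V_{3-i}$ if $l$ is odd. Either way we get an odd wheel with center $c$.

So let $X$ be the union of the cells reachable from $D$ by negative edges. It misses $V_1\cup V_2$, and every edge of $\Sigma$ leaving $X$ ends in $w$ or $c$.

Let $e=qt$ if $c=s$, and $e=sv_1$ if $c=q$. We have $\operatorname{dist}(s,q)=\operatorname{dist}(s,w)=r-1$ and $\operatorname{dist}(q,w)=2$. So no shortest path contains all of $s,q,w$. Consequently no tight cycle through $e$ contains both $w$ and $c$, and none meets $X$.

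There are $r\ge3$ such cycles. Two of their mates $B_i,B_j$ therefore agree on whether their deletion from $G$ separates $w$ from $c$. Let $z$ equal $\chi^{B_i}-\chi^{B_j}$ on the elements with an end in $X$, and $0$ elsewhere. Both mates meet $Q_0$, in different edges by (4.1). Thus $z\ne0$.

Let $C$ be a tight cycle meeting $X$. It meets each of $B_i,B_j$ once. If $C$ does not contain both $w$ and $c$, then all its edges meet $X$, and $z$ sums to zero on it. Otherwise $w$ and $c$ divide $C$ into two arcs, one of them positive. By Lemma 4.2(a), each of the two mates meets the positive arc exactly when it separates $w$ from $c$. So the two mates meet each arc equally often. Either all or none of the edges of an arc meet $X$, and again $z$ sums to zero on $C$.

Hence $Az=0$, which contradicts the nonsingularity of $A$. □

Theorem 2.3 follows from Lemmas 3.1 and 3.2 and Theorems 5.1, 6.1 and 7.1.

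## 8. The recognition algorithm

We use a theorem of Robertson and Seymour [14]. Given node sets of bounded total size in a graph, one can find in polynomial time disjoint connected subgraphs containing them, one for each set, or decide that none exist. By trying all choices of representing edges, we can thus find a model of any fixed signed graph.

The two infinite families need more work. We may assume that $G$ is connected.

**Lemma 8.1.** *A model of an odd wheel can be found in polynomial time if one exists.*

**Proof.** Take a model of $W_k$ with $k$ minimum. We first reduce its center to one node. Let $T$ be a tree formed by the $k$ spokes and spanning trees of the sets of the model. For a node $v$ of the center, let $n_v$ count the $k$ negative edges of the model whose ends are separated by $v$ in $T$.

Inside the center, the tree paths of these edges form a closed walk. This walk has even length, so $\sum_vn_v\equiv k\pmod2$, and some $n_v$ is odd. The negative edges then contain an odd cycle on the components of $T-v$. This gives an odd wheel with center $v$ and at most $k$ leaves.

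Since $W_3$ can be tested directly, suppose $k\ge5$. Enlarge the leaves to cover every component of $G-v$ that they meet. If two nonconsecutive leaves were adjacent, merging them would give a smaller odd wheel. If two pairs of consecutive leaves were adjacent, merging both pairs would do the same. So the leaves are components of $G-v$, except that one component may be split into two consecutive leaves.

For each $v$, form the graph $\Gamma_v$ on the components of $G-v$ whose edges are the negative edges between different components. An odd cycle in $\Gamma_v$ gives an odd wheel.

If $\Gamma_v$ is bipartite, try every component $K$, every negative edge $cc'$ inside $K$, and every two negative edges that lead from nodes $a,b\in K$ to the same component of $\Gamma_v-K$. Look for disjoint connected subsets of $K$ containing $\{a,c\}$ and $\{b,c'\}$, each with a neighbor of $v$. The connecting path in $\Gamma_v-K$ has even length, so success gives an odd wheel. By the preceding paragraph, these tests miss no case. □

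Now suppose $\Sigma$ contains no odd wheel, and let $V_0,\dots,V_{k-1}$ be a model of $Z_k$ with $k\ge7$. Indices are taken modulo $k$. Enlarge the sets so that they partition $V$. Let $f_i$ be the negative edge of the model directed from $V_{i-1}$ to $V_{i+1}$.

Call $V_i$ *pinched* if one of its nodes lies on every $V_{i-1}$–$V_{i+1}$ path with interior in $V_i$.

**Lemma 8.2.** *Only consecutive sets $V_i$ are adjacent, and among any three consecutive sets one is pinched.*

**Proof.** If $V_0$ is adjacent to $V_j$ with $2\le j\le(k-1)/2$, then

$$(V_0;\ V_1\cup\dots\cup V_{j-1},\ V_j\cup V_{j+1},\ V_{j+2}\cup\dots\cup V_{k-1})$$

is a wheel. This proves the first statement.

Suppose none of $V_1,V_2,V_3$ is pinched. Direct the edges between consecutive sets forward, and allow both directions inside each set. No single node of $V_1\cup V_2\cup V_3$ meets all directed paths from $V_0$ to $V_4$ through these sets. By Menger's theorem, there are two internally disjoint such paths, and each meets every one of $V_1,V_2,V_3$ in a subpath. Partition each of these three sets into a connected *top* and a connected *bottom*, containing the subpath of the first and the second path, respectively.

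Let $\lambda_i\in V_i$ be the head of $f_{i-1}$, and let $\rho_i\in V_i$ be the tail of $f_{i+1}$. For $j\in\{1,2\}$, suppose one of $\lambda_j,\lambda_{j+1}$ and one of $\rho_j,\rho_{j+1}$ both lie in the top of $V_j\cup V_{j+1}$. Then the bottom is the center of a wheel. Its leaves are the top, $V_{j+2}\cup V_{j+3}$, and the union of all remaining sets. The same holds with top and bottom exchanged.

So we may assume that $\lambda_1,\lambda_2,\lambda_3$ lie in the tops and $\rho_1,\rho_2,\rho_3$ in the bottoms. Then $V_0$ is the center of a wheel. Its leaves are $V_{k-1}$, the union of the three tops, and the union of the three bottoms with $V_4,\dots,V_{k-2}$. Its negative edges are $f_0$, $f_2$ and $f_{k-2}$. This is a contradiction. □

**Lemma 8.3.** *If $\Sigma$ contains no odd wheel, a model of some $Z_k$ with $k\ge7$ can be found in polynomial time if one exists.*

**Proof.** By Lemma 8.2, all positive edges between the sets of such a model lie in one block of $G$. We try each block in turn and contract all other positive edges. So assume that $G$ is 2-connected.

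A *ring* is a cyclic sequence of at least three edge-disjoint connected subgraphs with union $G$, in which consecutive members share one node and there are no other intersections. The shared nodes are distinct and are called *joints*. A *segment* is the union of a proper interval of the sequence.

Choose a node witnessing each pinched set $V_i$. Each component of the rest of $V_i$ is adjacent to exactly one of $V_{i-1},V_{i+1}$. So the chosen nodes are the joints of a ring.

A refinement of this ring can be computed from three consecutive joints $c_0,c_1,c_2$. Take the component of $G-\{c_0,c_1\}$ containing $c_2$, together with its edges to $c_0$ and $c_1$. The blocks of this subgraph form a chain, and its cut nodes include all other joints. These blocks and the remaining part of $G$ form the refinement. It therefore suffices to examine $O(|V|^3)$ rings, each in both directions.

Fix one. A *link* consists of a segment from a joint $c$ to a joint $c'$, a *length* $l\in\{1,2,3\}$, and directed negative edges $f_{-1},\dots,f_{l+1}$. The *terminals of index* $i$ are the head of $f_{i-1}$ and the tail of $f_{i+1}$. We require the segment to contain disjoint connected sets $U_0\ni c,U_1,\dots,U_l\ni c'$ such that:

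- consecutive sets are adjacent;
- for $0<i<l$, both terminals of index $i$ lie in $U_i$;
- for $i\in\{0,l\}$, each terminal of index $i$ lies in $U_i$ or outside the segment.

There are polynomially many candidates for a link, and each can be tested by [14].

A link may *follow* another if three conditions hold. It starts at the joint where the other ends. Its first three negative edges are the other's last three. Its terminals of index $0$ lie in the union of the two segments.

By Lemma 8.2, a model yields a cyclic sequence of links, each following the previous one, that goes once around one of our rings and has odd total length at least seven. Conversely, given such a sequence, merge the two sets that meet at each end of a segment. The result is a model of a 2-chorded odd cycle.

For each starting link, the existence of such a sequence is a reachability problem. A state consists of the current link, the parity of the length so far, and the minimum of that length and seven. We allow only steps that do not pass the starting joint. The number of states is polynomial. □

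**Proof of Theorem 2.1.** Treat each component of $G$ separately. Search for an odd wheel by Lemma 8.1. If there is none, test the two fixed graphs $Z_5$ and the split $K_5$, and then apply Lemma 8.3. If no model is found, the pattern is exact by Theorem 2.3. Otherwise Lemmas 3.1 and 3.2 provide the weights. □

## 9. Forbidden pairs

The reduction uses the known encoding of satisfiability by paths that avoid forbidden pairs [6, 11]. The main task is to make the polytope integral when no such path exists.

**Proof of Theorem 2.2.** We work with the polytope of Lemma 3.1. A fractional vertex, together with a basis of tight constraints, certifies that a pattern is not exact. Its feasibility can be checked by shortest path computations. So the problem is in co-NP.

Given a 3-CNF formula, build $G$ from three parts sharing a node $o$.

- The *left chain* runs from a node $\alpha$ to $o$ and has one stage per variable. A stage consists of two parallel paths of length two, whose middle nodes carry the two literals of that variable.
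- The *right chain* runs from $o$ to a node $\beta$ and has one stage per clause. A stage consists of three parallel paths of length two, whose middle nodes carry the literals of that clause.
- The third part consists of new nodes $c,u,v$ and the edges $oc,cu,cv$.

Forbid the pairs $uv$, $\alpha u$ and $\beta v$, and every pair of a left and a right node carrying complementary literals. There are no negative weights, and $G$ has no $K_4$ minor.

Suppose the formula is satisfiable. Then some $\alpha$–$\beta$ path contains no forbidden pair. Put $y=0$ on this path, $y=1$ on the other chain edges, and $y=\frac12$ on $oc,cu,cv$. This point is feasible. It is a vertex, because the three pairwise sums of its fractional coordinates are tight. So the pattern is not exact.

Suppose the formula is unsatisfiable, and let $y$ be feasible. Write $\pi(p)=\min\{1,\operatorname{dist}_y(o,p)\}$. Shortest paths from $o$ to $\alpha$ and to $\beta$ together contain a forbidden pair. Hence

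$$1-\pi(\beta)\le\pi(\alpha).$$

Choose $\theta$ uniformly in $(0,1)$. Let $M$ consist of the nodes of the left chain with $\pi<\theta$ and those of the right chain with $\pi<1-\theta$. Cut each chain edge $e$ with exactly one end in $M$. This happens with probability at most $y_e$. No forbidden pair of literals lies in $M$, so all these pairs are separated.

The interval $[1-y_{cu},y_{cv}]$ is nonempty, since $uv$ is forbidden. Let $\tau$ be a point of it nearest to the interval $[1-\pi(\beta),\pi(\alpha)]$. Cut $cu$ if $\theta>\tau$, and cut $cv$ otherwise. Cut $oc$ if

$$\pi(\alpha)<\theta\le\tau\qquad\text{or}\qquad\tau<\theta<1-\pi(\beta).$$

This separates the remaining three forbidden pairs. The edges $cu$ and $cv$ are cut with probability at most $y_{cu}$ and $y_{cv}$.

At most one of the two displayed intervals is nonempty. If the first is, then $\tau=1-y_{cu}$, and its length is $1-y_{cu}-\pi(\alpha)\le y_{oc}$, because $\alpha u$ is forbidden. The second is symmetric.

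So $y$ dominates a convex combination of integral feasible points, and the pattern is exact. □

## 10. Final remarks

If $G$ is 3-connected and there are no forbidden pairs, Section 8 reduces the obstructions to three graphs: $W_3$, $Z_5$ and the split $K_5$. Such a pattern is therefore exact as soon as it is exact whenever all but at most five of its negative edges are deleted.

Our results concern all weights with given signs. A pattern that is not exact may still have many weight vectors for which the triangle inequalities suffice, so the theorems do not by themselves explain the experiments in [7]. The algorithm relies on [14] and is not meant for computation. A practical one would probably require a decomposition theorem for exact patterns.

Two questions remain open here. Is exactness decidable in polynomial time when the number of forbidden pairs is fixed? And for an exact pattern without forbidden pairs and with integer weights, does the dual problem of packing conflict cycles always have a half-integral optimum?
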